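\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\MOT}{\mathsf{MOT}}
\newcommand{\Gap}{\mathsf{Gap}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\idx}{\boldsymbol{i}}
\newcommand{\adr}{\boldsymbol{j}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\viol}{viol}
\DeclareMathOperator{\pin}{pin}

\title{Estimating the Value of Multimarginal Optimal Transport\\ Is as Hard as Constructing a Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many cost queries are needed to estimate the optimal value of multimarginal optimal transport (MOT) among $m\ge3$ distributions on $n$ points, where the cost tensor has $N=n^m$ entries in $[0,1]$. Augustino et al.\ showed that constructing a sparse near-optimal coupling takes $\widetilde\Theta(N)$ classical and $\widetilde\Theta(\sqrt{Nn})$ quantum queries. Their lower bounds for the value alone are smaller by a factor $n$, and they left this gap open. We show that the value is essentially as hard as the coupling. At accuracy $\Theta(\log^{-11}n)$, estimating it takes $\Omega(N/\log^{14}n)$ classical and $\Omega(\sqrt{Nn}/\log^{14}n)$ quantum queries, which is tight up to logarithmic factors for $m\le\polylog(n)$. For every $\delta>0$, there is also a constant accuracy $2^{-O(1/\delta)}$ at which it takes $N/n^{\delta}$ classical and $\sqrt{Nn}/n^{\delta}$ quantum queries. Both results hold uniformly for $3\le m\le n$, with Boolean costs and uniform marginals, and already for deciding whether the value is zero or at least the stated accuracy. They imply lower bounds for drawing one sample from a near-optimal coupling, for tensor scaling, and for the cost of a Wasserstein barycenter of three measures.
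\end{abstract}

\section{Introduction}
Multimarginal optimal transport (MOT) seeks the cheapest joint distribution with $m$ prescribed marginals. For probability vectors $\mu_1,\dots,\mu_m$ on $[n]$ and a cost tensor $C\in[0,1]^{[n]^m}$, its value is
\begin{equation}\tag{MOT}
\MOT(C,\boldsymbol\mu)=\min\{\langle C,X\rangle: X\ge0,\ \mathrm{proj}_k(X)=\mu_k\ \ \forall k\in[m]\},
\end{equation}
where $\mathrm{proj}_k(X)$ is the $k$th marginal of $X$. A feasible $X$ is called a coupling. In many uses only the value matters. It is the earth mover's distance when $m=2$ and the cost is a metric, and for suitable costs it is the objective of a Wasserstein barycenter~\cite{AC11}.

The tensor has $N=n^m$ entries, so one would like to read few of them. Augustino et al.~\cite{ASA26} gave a quantum algorithm that lists an $\eps$-optimal coupling using $\widetilde O(m^4\sqrt{Nn}\,\eps^{-3})$ cost queries. For fixed $m$, they also proved that listing a sparse near-optimal coupling takes $\widetilde\Omega(\sqrt{Nn})$ quantum and $\widetilde\Omega(N)$ classical queries. That proof uses the output, which must expose $\Omega(n)$ rare entries. For the value alone, they obtained $\Omega(\sqrt{N/n})$ and $\Omega(N/n)$ at constant accuracy and left its complexity open.

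There is a natural reason to hope that the value is easier. By duality it is a sum of $m$ averages of potentials, and each potential is a minimum over one slice of $N/n$ entries. If potentials could be evaluated one at a time, a few Grover searches of cost $\sqrt{N/n}$ would estimate the value. For $m=2$ and classical algorithms, a line of work on matching size rules out the analogous hope: $n^{2-\Omega_\eps(1)}$ queries suffice~\cite{BKS23,BR24}, but the exponent tends to $2$ as $\eps\to0$~\cite{BRR24,ABRR25}. Those lower bounds track the edges that an algorithm has discovered, and do not apply to queries made in superposition.

We rule it out for quantum and classical algorithms and every $3\le m\le n$. Theorem~\ref{t:polylog} shows that at accuracy $\Theta(\log^{-11}n)$ the value is as hard as the coupling up to logarithmic factors. The algorithm of~\cite{ASA26} is therefore optimal in its dependence on $n$ even when only one number is wanted. Theorem~\ref{t:constant} shows that at a small constant accuracy $\eps$, asking only for the value saves at most a factor $n^{O(1/\log(1/\eps))}$. Table~\ref{tab:main} summarizes these bounds.

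\begin{table}[t]
\centering\small
\caption{Cost-query lower bounds for fixed $m\ge3$. At each listed accuracy, $N$ classical or $\widetilde O(\sqrt{Nn})$ quantum queries suffice for either output.}
\label{tab:main}
\begin{tabular}{@{}lllll@{}}
\toprule
Output & Accuracy & Classical & Quantum & Reference\\
\midrule
Sparse coupling & constant & $\Omega(N/\log^2n)$ & $\Omega(\sqrt{Nn}/\log n)$ & \cite[Theorem 7.1]{ASA26}\\
Value & $1/\polylog(n)$ or constant & $\widetilde\Omega(N/n)$ & $\widetilde\Omega(\sqrt{N/n})$ & \cite[Theorem 7.4]{ASA26}\\
\textbf{Value} & $\Theta(\log^{-11}n)$ & $\Omega(N/\log^{14}n)$ & $\Omega(\sqrt{Nn}/\log^{14}n)$ & Theorem~\ref{t:polylog}\\
\textbf{Value} & constant $2^{-O(1/\delta)}$ & $N/n^{\delta}$ & $\sqrt{Nn}/n^{\delta}$ & Theorem~\ref{t:constant}\\
\bottomrule
\end{tabular}
\end{table}

The difficulty is that the value is robust. Two instances whose values differ by $\eps$ differ in at least $\eps n$ entries, so no single hidden entry can decide the answer. Our instances instead make the linear program decode a sequence of layers of secrets. Each layer is encrypted with the preceding one, and the value reveals a property of the last. The program decodes all secrets of a layer at once, whereas the work needed to decode one secret multiplies from layer to layer.

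The first construction has $L\approx\log n$ layers. Each secret is split into about $L$ shares, and each share is published after adding a secret from the preceding layer. By expansion, any $n/\polylog(n)$ published symbols are independent of the answer. Because the shares are highly redundant, errors in the linear program grow by a factor of only $1+O(1/L)$ per layer.

At constant accuracy we can afford only a constant number of layers, so each must contribute a polynomial factor. The second construction publishes many random three-variable parities of one layer, flips a fraction $\theta_\ell$ of them, and encodes the next layer in the choice of flipped parities. We approximate the acceptance probability by a bounded polynomial in $\theta_1,\dots,\theta_L$. In each of its monomials, the exponent of $\theta_{\ell+1}$ is at most twice that of $\theta_\ell$. Truncating one variable at a time then shrinks the degree by a polynomial factor per layer, until no dependence on $\theta_L$ remains.

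Section~\ref{s:prelim} fixes notation, and Section~\ref{s:tools} gives two reductions common to both constructions. Sections~\ref{s:polylog} and~\ref{s:constant} prove the two lower bounds. Section~\ref{s:conseq} derives consequences for sampling, scaling, and barycenters. Section~\ref{s:compare} compares our arguments with earlier ones, and Section~\ref{s:limits} discusses limitations.

\section{Preliminaries}\label{s:prelim}
Logarithms are to base two, and $\ee$ is Euler's number. Throughout, $3\le m\le n$ and $n$ exceeds an absolute constant. No constant hidden in $O(\cdot)$, $\Omega(\cdot)$, or $o(1)$ depends on $m$. The notation $\widetilde O$ hides polylogarithmic factors.

Our hard instances have Boolean costs and uniform marginals, and we write $\MOT(C)$ for their value. A quantum query maps $|\idx\rangle|b\rangle$ to $|\idx\rangle|b\oplus C_{\idx}\rangle$. The problem $\Gap(\eps)$ is to accept if $\MOT(C)=0$ and reject if $\MOT(C)\ge\eps$, with error probability at most $1/3$. Its randomized and quantum query complexities are $R(\eps)$ and $Q(\eps)$. Any estimate with additive error below $\eps/2$ solves $\Gap(\eps)$, as does any finite multiplicative approximation.

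If $Z$ is a sum of independent indicators with mean $\mu\le\mu'$, the Chernoff bounds give $\Pr[Z\le\mu/2]\le\ee^{-\mu/8}$ and $\Pr[Z\ge2\mu']\le\ee^{-\mu'/3}$. We also need a standard coefficient bound.

\begin{lemma}[Coefficients of bounded polynomials]\label{l:markov}
If $f(t)=\sum_ja_jt^j$ has degree at most $D$ and $|f|\le M$ on $[0,1]$, then $|a_j|\le M(2D)^{2j}/(2j)!$. In particular, $|a_j|\le M(\ee D/j)^{2j}$ for $j\ge1$, and $\sum_j|a_j|\le M\ee^{2D}$.
\end{lemma}
\begin{proof}
V.~Markov's inequality~\cite{Riv90}, rescaled to $[0,1]$, gives $|f^{(j)}(0)|\le M2^jD^{2j}/(2j-1)!!$. Divide by $j!$ and use $(2j)!=2^jj!\,(2j-1)!!\ge(2j/\ee)^{2j}$.
\end{proof}

\section{From sparse hypergraphs to cost queries}\label{s:tools}
Both constructions are fractional matching problems whose input-dependent edges sit at random places in the tensor. We first embed such problems in MOT, and then show that the random placement lowers the effective degree of any algorithm.

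\subsection{Embedding a hypergraph in MOT}
A \emph{colored hypergraph} $H$ has a node set $V$ in which each node $v$ has a color in $\{1,2,3\}$ and a positive integer capacity $b_v$. Each edge is a nonempty set with at most one node of each color, and parallel edges are allowed. A \emph{fractional matching} gives the edges nonnegative weights that total at most $b_v$ at each node $v$. Let $\nu(H)$ be its largest total weight. If a node set $\mathcal T$ meets every edge, then $\nu(H)\le b(\mathcal T):=\sum_{v\in\mathcal T}b_v$.

Suppose that $b(V)\le n/16$, and fix an integer \emph{target} $0\le\nu^\star\le b(V)$. In each mode $k\le3$, reserve the following disjoint subsets of $[n]$:
\begin{itemize}
\item $b_v$ \emph{copies} of each node $v$ of color $k$;
\item a set $W_k$ of size $\lceil n/8\rceil$;
\item for $k\le2$, a set $U_k$, where $|U_1|=\lfloor(n-\nu^\star)/2\rfloor$ and $|U_2|=\lceil(n-\nu^\star)/2\rceil$.
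\end{itemize}
For $k\ge4$, put $W_k=[n]$. An edge may carry an \emph{address} $j_k\in W_k$ in any mode $k$ where it has no node. Its \emph{box} consists of all $\idx$ such that $i_k$ is a copy of its node of color $k$ whenever it has one, and $i_k=j_k$ whenever it has an address in mode $k$. Set $C^H_{\idx}=0$ if $i_1\in U_1$, or $i_2\in U_2$, or $\idx$ lies in a box. Set $C^H_{\idx}=1$ otherwise.

\begin{lemma}[Embedding]\label{l:embed}
\textup{(i)} $\MOT(C^H)\ge(\nu^\star-\nu(H))/n$.
\textup{(ii)} Suppose that $H$ has a fractional matching of total weight $\nu^\star$ in which, for all $k$ and $j$, the edges with address $j$ in mode $k$ weigh at most $1/2$ in total. Then $\MOT(C^H)=0$.
\end{lemma}
\begin{proof}
Scale couplings by $n$, so that every index has mass one.

For (i), entries with $i_1\in U_1$ or $i_2\in U_2$ carry mass at most $n-\nu^\star$. Assign the mass of every other zero-cost entry to one edge whose box contains it. The result is a fractional matching, so the zero-cost mass is at most $n-\nu^\star+\nu(H)$.

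For (ii), spread the weight of each edge over its box as a product measure. In mode $k$, use the uniform distribution on the copies of its node, or its address, or the uniform distribution on $W_k$ if it has neither. A copy receives mass at most one, an index of $W_k$ receives at most $1/2+\nu^\star/|W_k|\le1$, and all other indices receive nothing. Every mode now has unused mass $n-\nu^\star$. In mode $1$, an amount $|U_1|$ of it lies in $U_1$ and $|U_2|$ lies outside. In mode $2$, an amount $|U_2|$ lies in $U_2$ and $|U_1|$ lies outside. Couple $U_1$ with the part outside $U_2$, couple $U_2$ with the part outside $U_1$, and extend independently to the unused mass of the other modes. This completes a coupling of cost zero.
\end{proof}

\subsection{Degree reduction on sparse inputs}
Let $\mathcal E$ be a finite set of \emph{cells}, and let $y=(y_e)_{e\in\mathcal E}$ assign a symbol to each. Given a set $B\subseteq\mathcal E$ of \emph{present} cells, cell $e$ shows $y_e$ if $e\in B$ and is blank otherwise. A Boolean input is \emph{cell-local} if each of its bits is a fixed function of what one cell shows. Let $p(B,y)$ be the acceptance probability of an algorithm on such an input, and define
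\[
p_S(y)=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}p(S',y),\qquad
p_{\le K}(B,y)=\sum_{S\subseteq B,\ |S|\le K}p_S(y).
\]
Then $p(B,y)=\sum_{S\subseteq B}p_S(y)$, and $p_S$ depends only on the symbols of the cells in $S$.

\begin{lemma}[Degree reduction]\label{l:degree}
Let $K\ge1$ be an integer, and let $B$ contain each cell independently with probability $\rho$. Suppose that the algorithm is quantum and makes $T\le K/(5000\sqrt\rho)$ queries, or is randomized and makes $T\le K/(5000\rho)$ queries. Then, for every $y$,
\[
\E_B\,|p(B,y)-p_{\le K}(B,y)|\le2^{-K}.
\]
\end{lemma}
\begin{proof}
Fix $y$ and $\alpha,\beta,t\in[0,1]$. Let $B_0$ contain each cell independently with probability $t$. Let $B_1$ and $B_2$ be independent subsamples of $B_0$ at rates $\alpha$ and $\beta$. Then
\[
G(\alpha,\beta,t):=\E[p(B_1,y)\,p(B_2,y)]=\sum_{S,S'}p_Sp_{S'}\,\alpha^{|S|}\beta^{|S'|}t^{|S\cup S'|}
\]
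lies in $[0,1]$. Write $G=\sum_jG_j(\alpha,\beta)t^j$.

In the quantum case, $p$ is a polynomial of degree at most $2T$ in the indicators of the present cells~\cite{BBC01}. Hence $G$ has degree at most $4T$ in $t$, and Lemma~\ref{l:markov} gives $|G_j|\le(4\ee T/j)^{2j}$.

In the randomized case, fix the subsampling coins and the coins of both runs. The product of the two outputs is then computed by a decision tree of depth at most $2T$ in the indicators of $B_0$. Summing over its leaves gives $|G|\le(|t|+|1-t|)^{2T}\le\ee^{4T|t|}$ for complex $t$. Cauchy's estimate at radius $j/(4T)$ gives $|G_j|\le(4\ee T/j)^j$.

In both cases, $\rho^j|G_j|\le(4\ee/5000)^j$ on $[0,1]^2$ for $j>K$. The polynomial $G_j$ has degree at most $j$ in each variable. By two applications of Lemma~\ref{l:markov}, the absolute values of its coefficients sum to at most $\ee^{4j}\max|G_j|$. The coefficient of $\alpha^a\beta^{a'}$ in $G_j$ is the sum of $p_Sp_{S'}$ over all pairs with $|S|=a$, $|S'|=a'$, and $|S\cup S'|=j$. Therefore
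\[
\E_B(p-p_{\le K})^2=\sum_{|S|,|S'|>K}p_Sp_{S'}\rho^{|S\cup S'|}\le\sum_{j>K}\Bigl(\frac{4\ee^5}{5000}\Bigr)^j\le\sum_{j>K}8^{-j}\le4^{-K}.\qedhere
\]
\end{proof}

\section{Tight bounds at inverse-polylogarithmic accuracy}\label{s:polylog}
This section builds a linear system that separates two distributions on input strings by a wide margin, although the distributions agree on every $n/\polylog(n)$ positions. We first explain how a linear system becomes a colored hypergraph.

\subsection{Linear systems as hypergraphs}
Let $A$ be a matrix with entries in $\{0,\pm1\}$, with $M$ columns and at most $d$ nonzeros per column. Let $c$ be an integer vector with $c_i+n^-_i\ge1$ for all $i$, where $n^-_i$ counts the entries $-1$ in row $i$. For a set $J$ of \emph{pinned} columns, define
\[
\viol(J)=\min\Bigl\{\sum_i\max\{0,(Ax-c)_i\}:\ x\in[0,1]^M,\ x_a=1\ \ \forall a\in J\Bigr\}.
\]

\begin{lemma}[Cycle gadget]\label{l:gadget}
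There is a colored hypergraph $H_\emptyset$ of total capacity at most $(3d+3)M+\sum_ic_i$, with a node $\pin(a)$ of color $3$ and capacity one for each column $a$, that has the following properties. Let $H_J$ add the edges $\{\pin(a)\}$ for $a\in J$, and put $\nu^\star=(d+1)M+|J|$.
\begin{enumerate}
\item[\textup{(i)}] If $\viol(J)=0$, then $H_J$ has a fractional matching of total weight $\nu^\star$ that gives each added edge weight one.
\item[\textup{(ii)}] $\nu(H_J)\le\nu^\star-\viol(J)/(2d)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For each row $i$, create a node of color $3$ and capacity $c_i+n_i^-$. For each column $a$, create a cycle on $2(d+1)$ nodes of capacity one, alternately colored $1$ and $2$. Call its edges alternately positive and negative. For each $A_{ia}\neq0$, add the node of row $i$ to a cycle edge with the sign of $A_{ia}$, using a different edge each time. Add $\pin(a)$ to one further negative edge.

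For (i), take a feasible $x$. Give the positive edges of cycle $a$ weight $x_a$, its negative edges weight $1-x_a$, and each added edge weight one. The node of row $i$ has load $(Ax)_i+n_i^-$, and every other node has load at most one.

For (ii), take any fractional matching. Let the edges of cycle $a$ weigh $d+1-\sigma_a$ in total, so that its nodes have total slack $2\sigma_a\ge0$. Let the added edge at $\pin(a)$ have weight $1-\tau_a$ for $a\in J$, and put $\tau_a=0$ otherwise. The matching then has total weight $\nu^\star-\sum_a(\sigma_a+\tau_a)$.

Let $1-x'_a$ be the weight of the negative edge through $\pin(a)$. Consecutive cycle edges have weights summing to one minus the slack of their common node. Hence every positive edge is within $2\sigma_a$ of $x'_a$, and every negative edge is within $2\sigma_a$ of $1-x'_a$. For $a\in J$, the capacity of $\pin(a)$ gives $1-x'_a\le\tau_a$. Put $x_a=1$ for $a\in J$ and $x_a=x'_a$ otherwise. The capacity of row $i$ gives $(Ax-c)_i\le\sum_{a:A_{ia}\ne0}(2\sigma_a+\tau_a)$. Summing over rows gives $\viol(J)\le2d\sum_a(\sigma_a+\tau_a)$.
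\end{proof}

\subsection{Layered secret sharing}
Put $L=\lceil\log n\rceil$ and $r=L+5$, and let $q$ be a prime with $r<q\le2r$. For a small absolute constant $c_1>0$ fixed below, put
\[
h=\lfloor c_1n/L^9\rfloor,\qquad K=\lfloor h/(61r^4)\rfloor.
\]

\begin{lemma}[Expanding permutations]\label{l:perm}
There are permutations $\pi_1,\dots,\pi_r$ of $[h]$ such that, for every $S\subseteq[h]$ with $|S|\le K$, at most $4|S|$ pairs $(w,j)\in S\times[r]$ share the value $\pi_j(w)$ with another such pair.
\end{lemma}
\begin{proof}
Choose the permutations uniformly and independently. For $|S|=s$, reveal the $rs$ values one at a time. Each repeats an earlier value with conditional probability at most $2rs/h$, and the number of sharing pairs is at most twice the number of repeats. The probability that some $S$ of size $s\le K$ has at least $2s$ repeats is at most
\[
\binom hs\binom{rs}{2s}\Bigl(\frac{2rs}h\Bigr)^{2s}\le\Bigl(\frac{\ee^3r^4s}{h}\Bigr)^s\le3^{-s}.
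\]
These bounds sum to less than one.
\end{proof}

Fix such permutations. For $\ell\in[L]$ and $w\in[h]$, let $f_{\ell,w}$ be independent uniform polynomials of degree at most $5$ over $\F_q$. The secrets are $z_{\ell,w}=f_{\ell,w}(0)$, and we put $z_{0,w}=0$. For a bit $\beta$, the input string $y$ consists of the symbols
\begin{equation}\label{e:symbols}
y_{\ell,w,j}=f_{\ell,w}(j)+z_{\ell-1,\pi_j(w)}\quad(j\in[r]),\qquad y_w=z_{L,w}+\beta.
\end{equation}
We write $I$ for any of its $h(Lr+1)$ positions.

\begin{lemma}[Local indistinguishability]\label{l:indist}
The joint distribution of any $K$ symbols of $y$ does not depend on $\beta$.
\end{lemma}
\begin{proof}
It suffices to consider a linear form $\sum_I\lambda_Iy_I$ with at most $K$ nonzero coefficients. If all $\lambda_w$ vanish, it does not involve $\beta$. Otherwise we show that it is a nonconstant affine function of the polynomials $f_{\ell,w}$, and hence is uniform for both values of $\beta$.

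Suppose instead that it is constant. Put $\lambda_{L,w,0}=\lambda_w$. For $1\le\ell<L$, let $\lambda_{\ell,u,0}$ be the sum of $\lambda_{\ell+1,w,j}$ over all $(w,j)\in[h]\times[r]$ with $\pi_j(w)=u$. Constancy means that, for all $\ell$ and $w$,
\[
\sum_{j=0}^r\lambda_{\ell,w,j}f(j)=0\qquad\text{for every $f$ of degree at most $5$.}
\]
Any six values of $f$ can be prescribed freely, so $(\lambda_{\ell,w,j})_{j=0}^r$ is zero or has at least seven nonzero entries. Let $S_\ell$ be the set of $w$ for which it is nonzero. Each $w\in S_\ell$ has at least six nonzero coefficients with $j\ge1$, so $|S_\ell|\le K$.

Let $\ell\ge2$. By Lemma~\ref{l:perm}, at least $2|S_\ell|$ of these nonzero coefficients have a value $u=\pi_j(w)$ shared with no other pair in $S_\ell\times[r]$. For each such $u$ we have $\lambda_{\ell-1,u,0}\ne0$. Thus $|S_{\ell-1}|\ge2|S_\ell|$. Since $S_L\neq\emptyset$, we get $|S_1|\ge2^{L-1}\ge n/2>K$, a contradiction.
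\end{proof}

The linear system has a column $X_{\ell,w,f}$ for each $\ell\in[L]$, $w\in[h]$, and polynomial $f$ of degree at most $5$. It also has a column $Y_{I,a}$ for each position $I$ and $a\in\F_q$. Write $X_{\ell,w}[j\mapsto s]=\sum_{f:f(j)=s}X_{\ell,w,f}$, and let $X_{0,w}[0\mapsto s]$ be the constant $1$ if $s=0$ and $0$ otherwise. The rows are
\begin{align}
\textstyle\sum_fX_{\ell,w,f}&\le1,\label{e:r1}\\
Y_{(\ell,w,j),a}+X_{\ell-1,\pi_j(w)}[0\mapsto s]-X_{\ell,w}[j\mapsto a-s]&\le1\qquad(a,s\in\F_q),\label{e:r2}\\
Y_{w,a}+X_{L,w}[0\mapsto s]&\le1\qquad(a\ne s).\label{e:r3}
\end{align}
The system does not depend on $y$. The input enters only through the pinned set $J(y)$, which consists of the columns $Y_{I,y_I}$.

\begin{lemma}[Robust decoding]\label{l:decode}
If $\beta=0$, then $\viol(J(y))=0$. If $\beta=1$, then $\viol(J(y))\ge h/\ee^5$.
\end{lemma}
\begin{proof}
For $\beta=0$, set the columns $X_{\ell,w,f_{\ell,w}}$ and $Y_{I,y_I}$ to one and all others to zero. By~\eqref{e:symbols}, every row holds.

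For $\beta=1$, take any assignment with the pinned columns equal to one. Put $\alpha_{\ell,w}=X_{\ell,w,f_{\ell,w}}$, $\alpha_{0,w}=1$, and $\eta_\ell=\sum_w(1-\alpha_{\ell,w})$. Let $v_{\ell,w}$ be the violation of~\eqref{e:r1}. Let $v_{\ell,w,j}$ be the violation of~\eqref{e:r2} at $a=y_{\ell,w,j}$ and $s=z_{\ell-1,\pi_j(w)}$. Distinct polynomials of degree at most $5$ agree at no more than five points, so
\[
\sum_{j=1}^r\bigl(\alpha_{\ell-1,\pi_j(w)}-v_{\ell,w,j}\bigr)
\le\sum_{j=1}^rX_{\ell,w}[j\mapsto f_{\ell,w}(j)]
\le r\alpha_{\ell,w}+5(1-\alpha_{\ell,w}+v_{\ell,w}).
\]
Since $r=L+5$, this rearranges to
\[
L(1-\alpha_{\ell,w})\le\sum_j(1-\alpha_{\ell-1,\pi_j(w)})+5v_{\ell,w}+\sum_jv_{\ell,w,j}.
\]
Summing over $w$ gives $\eta_\ell\le(1+5/L)\eta_{\ell-1}+\mathcal V_\ell$, where $\mathcal V_\ell$ is the total violation of \eqref{e:r1} and~\eqref{e:r2} in layer $\ell$. As $\eta_0=0$, we obtain $\eta_L\le\ee^5\sum_\ell\mathcal V_\ell$. Finally, row~\eqref{e:r3} at $a=y_w$ and $s=z_{L,w}$ is violated by at least $\alpha_{L,w}$. The total violation is therefore at least $\eta_L/\ee^5+(h-\eta_L)\ge h/\ee^5$.
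\end{proof}

\subsection{The lower bound}
\begin{theorem}[Value lower bound at inverse-polylogarithmic accuracy]\label{t:polylog}
There is an absolute constant $c_0>0$ such that, for all sufficiently large $n$, all $3\le m\le n$, and $\eps=c_0/\log^{11}n$,
\[
R(\eps)=\Omega\Bigl(\frac{n^m}{\log^{14}n}\Bigr),\qquad Q(\eps)=\Omega\Bigl(\frac{n^{(m+1)/2}}{\log^{14}n}\Bigr).
\]
\end{theorem}
\begin{proof}
The system \eqref{e:r1}--\eqref{e:r3} has $M=O(hL^7)$ columns, $O(hL^4)$ rows, and $d\le3rq=O(L^2)$ nonzeros per column. Its right-hand sides lie in $\{0,1\}$, and a row with right-hand side zero has a negative entry. Lemma~\ref{l:gadget} therefore gives a hypergraph $H_\emptyset$ of capacity $O(hL^9)$. Choose $c_1$ so that this is at most $n/16$. Use the target $\nu^\star$ of that lemma, which does not depend on $y$.

Create a cell $(I,\adr)$ for each position $I$ and each $\adr\in\prod_{k\ne3}W_k$, and give it the symbol $y_I$. Put $D=100L$, and make each cell present independently with probability
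\[
\rho=D\Big/\prod_{k\ne3}|W_k|=O(L/n^{m-1}).
\]
Form $H$ from $H_\emptyset$ by adding, for each present cell $(I,\adr)$, the edge $\{\pin(Y_{I,y_I})\}$ with address $\adr$. An entry of $C^H$ determines at most one cell that can affect it, so $C^H$ is cell-local.

If $\beta=1$, then $\nu(H)\le\nu(H_{J(y)})$. Lemmas~\ref{l:embed}, \ref{l:gadget}, and~\ref{l:decode} give $\MOT(C^H)\ge h/(2d\ee^5n)=\Omega(L^{-11})$, which fixes $c_0$.

Now let $\beta=0$. Each position has $D$ present cells in expectation. There are at most $n/64$ positions, so each index of each $W_k$ occurs in the addresses of at most $D/8$ present cells in expectation. Apply the Chernoff bounds to these at most $2n^2$ counts. With probability $1-o(1)$, each position has at least $D/2$ present cells and each index occurs at most $D/4$ times. Take the matching of Lemma~\ref{l:gadget}(i), and split the unit weight at each pin evenly among the present cells of its position. Each addressed edge weighs at most $2/D$, so Lemma~\ref{l:embed}(ii) gives $\MOT(C^H)=0$.

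An algorithm for $\Gap(\eps)$ thus has acceptance probabilities that differ by at least $1/3-o(1)$ between $\beta=0$ and $\beta=1$. Each term of $p_{\le K}$ depends on at most $K$ symbols of $y$, so by Lemma~\ref{l:indist} the expectation of $p_{\le K}$ does not depend on $\beta$. If the algorithm met the query bound of Lemma~\ref{l:degree}, the difference would be at most $2^{1-K}$. Hence $R(\eps)>K/(5000\rho)$ and $Q(\eps)>K/(5000\sqrt\rho)$, where $K=\Omega(n/L^{13})$.
\end{proof}

\begin{corollary}[Tight query complexity of the MOT value]\label{c:tight}
Let $3\le m\le\polylog(n)$ and $1/\polylog(n)\le\eps\le c_0/(3\log^{11}n)$. Estimating $\MOT(C,\boldsymbol\mu)$ within $\eps$, for costs in $[0,1]$, has query complexity $\widetilde\Theta(N)$ classically and $\widetilde\Theta(\sqrt{Nn})$ quantumly.
\end{corollary}
\begin{proof}
The lower bounds are Theorem~\ref{t:polylog}, and $N$ queries read the tensor. The algorithm of~\cite[Theorem 5.3]{ASA26} uses $\widetilde O(m^4\sqrt{Nn}\,\eps^{-3})$ quantum queries to list an $(\eps/2)$-optimal coupling with $\widetilde O(m^2n\eps^{-2})$ atoms. One more query per atom gives its cost. That algorithm takes fixed-point data, and sufficiently fine rounding of the costs and marginals changes the value by less than $\eps/2$.
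\end{proof}

\section{Lower bounds at constant accuracy}\label{s:constant}
The preceding construction gains a factor two per layer, and its gap shrinks with the number of layers. We now gain a factor $n^{\Theta(1/L)}$ in each of $L$ layers, at a constant loss per layer in the gap. The two input distributions will no longer agree locally, so the analysis must also use the fact that acceptance probabilities are bounded.

\subsection{The hard distribution}
Fix an integer $L$ with $100\le L\le\sqrt{\log n}$. In this section, put
\[
h=\Bigl\lfloor\frac n{48\cdot12^L}\Bigr\rfloor,\quad \Delta=n^{7/L},\quad K=\lfloor n^{1-33/L}\rfloor,\quad
\theta=\frac{n^{-2/L}}{3000L},\quad\rho=\frac{\Delta}{(h-1)(h-2)n^{m-3}}.
\]
We have $12^L\le n^{4/L}$, and $n^{1/L}\ge2^{\sqrt{\log n}}$ eventually exceeds every fixed power of $\log n$. In particular,
\begin{equation}\label{e:params}
h\ge\frac n{96\cdot12^L}\ge\frac{n^{1-4/L}}{96},\qquad\rho\le\frac{n^{16/L}}{n^{m-1}}.
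\end{equation}

A cell is a tuple $e=(\ell,u,v,w,x,\adr)$. Here $\ell\in[L]$ is its layer, $u,v,w\in[h]$ are its three distinct \emph{indices}, $x\in\F_2$, and $\adr\in[n]^{m-3}$ is an address in modes $4,\dots,m$. Each cell is present independently with probability $\rho$.

Let $z^0=0$, and let $z^1,\dots,z^L\in\F_2^h$ be uniform and independent. Take parameters $\boldsymbol\theta=(\theta_1,\dots,\theta_L)\in[0,1]^L$. Given $z$, each cell is independently \emph{flipped} with probability $\theta_\ell$ if $x=z^\ell_w$, and is never flipped otherwise. Its symbol is
\begin{equation}\label{e:parity}
y_e=z^{\ell-1}_u+z^{\ell-1}_v+z^{\ell-1}_w+\mathbf 1[e\text{ is flipped}]\in\F_2.
\end{equation}
The flips and $z$ are independent of the set $B$ of present cells. Someone who knows $z^{\ell-1}$ can recognize a flipped cell and read $z^\ell_w$ from it. The following hypergraph performs this computation.

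Put $\omega_\ell=12^{L-\ell}$. For all $\ell\in[L]$, $v,w\in[h]$, and $a,c,x\in\F_2$, create
\begin{itemize}
\item nodes $s^{\ell-1,k}_{v,a}$ of color $k\in\{1,2\}$ and capacity $6\omega_\ell$;
\item nodes $g^\ell_{w,c,x}$ of color $3$ and capacity $\omega_\ell$.
\end{itemize}
The total capacity is $28h\sum_\ell\omega_\ell\le n/16$. There are three families of fixed edges, none of which has an address:
\[
\text{(E1) }\{s^{0,k}_{v,1}\},\qquad
\text{(E2) }\{s^{\ell-1,1}_{w,c+1},\,g^\ell_{w,c,x}\},\qquad
\text{(E3) }\{g^\ell_{w,c,x},\,s^{\ell,k}_{w,x}\}\quad(\ell<L).
\]
Each present cell $e=(\ell,u,v,w,x,\adr)$ adds four edges with address $\adr$:
\[
\text{(E4) }\{s^{\ell-1,1}_{u,a},\,s^{\ell-1,2}_{v,b},\,g^\ell_{w,c,x}\}\qquad\text{for all $a,b,c\in\F_2$ with }a+b+c=y_e+1.
\]
By~\eqref{e:parity}, the \emph{true triple} $(a,b,c)=(z^{\ell-1}_u,z^{\ell-1}_v,z^{\ell-1}_w)$ is among the four exactly when $e$ is flipped. Call the resulting hypergraph $H$, and use the target $\nu^\star=15h\sum_\ell\omega_\ell$. An entry in the box of an edge (E4) determines its cell, so $C^H$ is cell-local.

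\begin{lemma}[Value gap]\label{l:gap}
If $\theta_L=0$, then $\MOT(C^H)\ge h/n$. If $\boldsymbol\theta=(\theta,\dots,\theta)$, then $\MOT(C^H)=0$ with probability $1-o(1)$.
\end{lemma}
\begin{proof}
Let $\mathcal T$ consist of the nodes $s^{\ell,k}_{v,a}$ with $a\ne z^\ell_v$, and the nodes $g^\ell_{w,c,x}$ with $c\ne z^{\ell-1}_w$ or $x=z^\ell_w$. Then $b(\mathcal T)=\nu^\star$, and $\mathcal T$ meets every edge (E1)--(E3). An edge (E4) whose triple is not true meets $\mathcal T$ at a wrong coordinate. One whose triple is true comes from a flipped cell, so $x=z^\ell_w$ and its node of color $3$ lies in $\mathcal T$.

Suppose that $\theta_L=0$, and remove from $\mathcal T$ the $h$ nodes $g^L_{w,c,x}$ with $c=z^{L-1}_w$ and $x=z^L_w$. Layer $L$ has no edges (E3) and no true triples, and each edge (E2) at a removed node has its other node in $\mathcal T$. The smaller set therefore still meets every edge. Hence $\nu(H)\le\nu^\star-h$, and Lemma~\ref{l:embed}(i) applies.

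Now suppose that all parameters equal $\theta$, and condition on $z$. Call a cell \emph{useful} if it is present and flipped, and put $D=\theta\Delta$. In each layer, the number of useful cells with a given first, second, or third index has mean $D$. The number with a given address in a given mode has mean $hD/n$. By~\eqref{e:params}, $D\ge hD/n\ge100\ln n$. With probability $1-o(1)$, all of these at most $n^3$ counts are within a factor two of their means.

On this event, each node of $\mathcal T$ puts its whole capacity on edges whose other nodes lie outside $\mathcal T$:
\begin{itemize}
\item $s^{0,k}_{v,1}$ uses its edge (E1).
\item $s^{\ell,k}_{w,x}$, with $\ell\ge1$ and $x\ne z^\ell_w$, uses its edge (E3) with $c=z^{\ell-1}_w$.
\item $g^\ell_{w,c,x}$, with $c\ne z_w^{\ell-1}$, uses its edge (E2).
\item $g^\ell_{w,c,x}$, with $c=z^{\ell-1}_w$ and $x=z^\ell_w$, splits its capacity evenly among the true triples of the useful cells of layer $\ell$ with third index $w$. Each receives at most $2\omega_\ell/D$.
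\end{itemize}
A node $g^\ell_{w,c,x}\notin\mathcal T$ has load $2\cdot6\omega_{\ell+1}=\omega_\ell$ if $\ell<L$, and zero if $\ell=L$. A node $s^{\ell-1,k}_{v,a}\notin\mathcal T$ has load at most $2\omega_\ell$ from (E2) and $2D\cdot2\omega_\ell/D=4\omega_\ell$ from (E4). These weights therefore form a fractional matching of total weight $\nu^\star$. The weight at any address is at most $\sum_\ell(2hD/n)(2\omega_\ell/D)\le1/2$, so Lemma~\ref{l:embed}(ii) applies.
\end{proof}

\subsection{The acceptance polynomial}
Call $B$ \emph{good} if, for every set $F$ of at most $K$ present cells from one layer, at least $|F|/2$ elements of $[h]$ are an index of exactly one cell of $F$.

\begin{lemma}[Expansion]\label{l:good}
The set $B$ is good with probability $1-o(1)$.
\end{lemma}
\begin{proof}
If $f$ cells use $t$ distinct indices, then at least $2t-3f$ indices are used exactly once. It thus suffices that no $f\le K$ present cells of one layer lie within $t=\lceil7f/4\rceil-1$ indices. A set of $t$ indices contains at most $2\Delta t^3/h^2$ present cells of a given layer in expectation. The failure probability for given $f$ and $\ell$ is therefore at most
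\[
\Bigl(\frac{\ee h}t\Bigr)^t\Bigl(\frac{2\ee\Delta t^3}{fh^2}\Bigr)^f\le\bigl(64\Delta(f/h)^{1/4}\bigr)^f\le\bigl(201\,n^{-1/(4L)}\bigr)^f.
\]
The first step replaces $t$ by $7f/4$, which increases the expression, and the second uses~\eqref{e:params}. The sum over $f$ and $\ell$ is $o(1)$.
\end{proof}

For any algorithm, define
\[
P(\boldsymbol\theta)=\E\bigl[\mathbf 1[B\text{ is good}]\;p_{\le K}(B,y)\bigr].
\]
The next lemma expresses the fact that a layer can be read only through the preceding one.

\begin{lemma}[Chained exponents]\label{l:chain}
The function $P$ is a polynomial, and each of its monomials $\theta_1^{a_1}\cdots\theta_L^{a_L}$ satisfies $a_1\le K$ and $a_{\ell+1}\le2a_\ell$ for all $\ell<L$.
\end{lemma}
\begin{proof}
Expand each $p_S$ in Fourier characters. Since $B$ is independent of $y$, the function $P$ is a linear combination of expectations $\E\prod_{e\in F}(-1)^{y_e}$, where $|F|\le K$ and $F$ is contained in a good set. Given $z$, the symbols are independent, and
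\[
\E[(-1)^{y_e}\mid z]=(-1)^{z^{\ell-1}_u+z^{\ell-1}_v+z^{\ell-1}_w}\Bigl((1-\theta_\ell)-\theta_\ell(-1)^{x+z^\ell_w}\Bigr).
\]
Let $F_\ell$ be the part of $F$ in layer $\ell$. Expand the product, and let $F'_\ell\subseteq F_\ell$ be the cells that contribute the second summand. Each term is a character of $z$ times
\begin{equation}\label{e:term}
\pm\prod_\ell\theta_\ell^{|F'_\ell|}(1-\theta_\ell)^{|F_\ell|-|F'_\ell|}.
\end{equation}
Let $1\le\ell<L$. The bit $z^\ell_v$ enters this character once for each cell of $F_{\ell+1}$ having $v$ as an index, and once for each cell of $F'_\ell$ with third index $v$. The term has expectation zero unless every such count is even. In a surviving term, each index used exactly once by $F_{\ell+1}$ is thus the third index of a cell of $F'_\ell$. Goodness gives $|F'_\ell|\ge|F_{\ell+1}|/2$. Every monomial of~\eqref{e:term} has $|F'_\ell|\le a_\ell\le|F_\ell|$, and hence $a_{\ell+1}\le|F_{\ell+1}|\le2|F'_\ell|\le2a_\ell$.
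\end{proof}

\begin{lemma}[Iterated truncation]\label{l:trunc}
Let $P$ be a real polynomial with $|P|\le2$ on $[0,1]^L$, whose monomials satisfy $a_1\le n$ and $a_{\ell+1}\le2a_\ell$ for all $\ell<L$. Then
\[
|P(\theta,\dots,\theta,\theta)-P(\theta,\dots,\theta,0)|\le1/10.
\]
\end{lemma}
\begin{proof}
Put $\gamma=n^{-1/L}$, $D_\ell=n\gamma^{\ell-1}$, and $\tau=1/(100L)$, so that $4\ee^2\theta/\gamma^2\le\tau$. Starting from $P_0=P$, we construct polynomials $P_\ell(\theta_{\ell+1},\dots,\theta_L)$. Each is bounded by $2+3\ell\tau\le2.03$ on the unit cube, has degree at most $D_{\ell+1}$ in $\theta_{\ell+1}$, and obeys the chain condition in its remaining variables.

Given $P_{\ell-1}=\sum_j\theta_\ell^{\,j}A_j(\theta_{\ell+1},\dots,\theta_L)$, define
\[
P_\ell=\sum_{j\le\gamma D_\ell/2}\theta^jA_j.
\]
The chain condition is inherited. It also bounds the degree of $P_\ell$ in $\theta_{\ell+1}$ by $\gamma D_\ell=D_{\ell+1}$. By Lemma~\ref{l:markov}, at each point of the unit cube,
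\begin{equation}\label{e:tail}
|P_{\ell-1}(\theta,\cdot)-P_\ell|\le2.03\sum_{j>\gamma D_\ell/2}\Bigl(\frac{\theta\ee^2D_\ell^2}{j^2}\Bigr)^j\le2.03\sum_{j\ge1}\tau^j\le3\tau.
\end{equation}
This gives the required bound on $|P_\ell|$.

Summing~\eqref{e:tail} over $\ell<L$ gives $|P(\theta,\dots,\theta,t)-P_{L-1}(t)|\le3(L-1)\tau$ for all $t\in[0,1]$. In the last step $\gamma D_L/2=1/2$, so only $j=0$ is kept and $P_L=P_{L-1}(0)$. Thus $|P_{L-1}(\theta)-P_{L-1}(0)|\le3\tau$. The total is at most $6L\tau<1/10$.
\end{proof}

\subsection{The lower bound}
\begin{theorem}[Value lower bound at constant accuracy]\label{t:constant}
For all sufficiently large $n$, all $3\le m\le n$, all integers $100\le L\le\sqrt{\log n}$, and $\eps=12^{-L}/96$,
\[
R(\eps)\ge n^{m-50/L},\qquad Q(\eps)\ge n^{(m+1)/2-50/L}.
\]
\end{theorem}
\begin{proof}
Suppose that an algorithm for $\Gap(\eps)$ meets the query bound of Lemma~\ref{l:degree}. That lemma holds for every $y$. Hence, for \emph{every} $\boldsymbol\theta\in[0,1]^L$,
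\[
\bigl|P(\boldsymbol\theta)-\E[\mathbf 1[B\text{ is good}]\,p(B,y)]\bigr|\le2^{-K}.
\]
It follows that $|P|\le2$ on the cube. By Lemma~\ref{l:good}, $P(\boldsymbol\theta)$ is also within $o(1)$ of the acceptance probability. Lemma~\ref{l:gap} and $h/n\ge\eps$ then give
\[
P(\theta,\dots,\theta,\theta)\ge2/3-o(1),\qquad P(\theta,\dots,\theta,0)\le1/3+o(1).
\]
This contradicts Lemmas~\ref{l:chain} and~\ref{l:trunc}. Therefore $R(\eps)>K/(5000\rho)$ and $Q(\eps)>K/(5000\sqrt\rho)$. By~\eqref{e:params}, these are at least $n^{m-49/L}/10^4$ and $n^{(m+1)/2-41/L}/10^4$, respectively.
\end{proof}

Given $\delta\in(0,1/2]$, the choice $L=\lceil50/\delta\rceil$ gives the bounds $N/n^\delta$ and $\sqrt{Nn}/n^\delta$ at an accuracy $2^{-O(1/\delta)}$ that depends on neither $m$ nor $n$.

\section{Consequences for sampling, scaling, and barycenters}\label{s:conseq}
A lower bound for the value applies to every output from which the value can be read cheaply. In the first two corollaries, $\eps$ may be the accuracy of either theorem.

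\begin{corollary}[Sampling]\label{c:sample}
Suppose that a $T$-query quantum algorithm outputs one tuple $\idx$ whose law is within total variation distance $\eps/8$ of an $(\eps/8)$-optimal coupling. Then $T+1=\Omega(\eps Q(\eps))$. The same holds for randomized algorithms with $R(\eps)$ in place of $Q(\eps)$.
\end{corollary}
\begin{proof}
The mean of $C_{\idx}$ is at most $\eps/4$ when $\MOT(C)=0$, and at least $7\eps/8$ when $\MOT(C)\ge\eps$. So $O(1/\eps)$ runs, each followed by one query, solve $\Gap(\eps)$.
\end{proof}

In particular, the bound applies to preparing one copy of the state $\sum_{\idx}\sqrt{X_{\idx}}\,|\idx\rangle$ for such a coupling $X$.

For a nonnegative tensor $A$, a \emph{scaling} is a probability tensor $X$ proportional to $A_{\idx}\exp(\sum_k\beta_{k,i_k})$. Its error $E(X)$ is the sum of the $\ell_1$ distances of its marginals from uniform. Any probability tensor $X$ is within $\ell_1$ distance $2E(X)$ of a coupling~\cite[Theorem 4.4]{LHCJ22}. Hence
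\begin{equation}\label{e:round}
\langle C,X\rangle\ge\MOT(C)-2E(X).
\end{equation}
If $X$ is a scaling of $\ee^{-C/\eta}$, then also~\cite[Lemma 4.11]{ASA26}
\begin{equation}\label{e:gibbs}
\langle C,X\rangle\le\MOT(C)+2E(X)+\eta m\ln n.
\end{equation}

\begin{corollary}[Tensor scaling]\label{c:scale}
\textup{(i)} Deciding whether a Boolean tensor has scalings of arbitrarily small error, or none of error below $\eps/2$, takes at least $R(\eps)$ randomized and $Q(\eps)$ quantum queries.

\textup{(ii)} Let $b=\lceil8m\log(n)/\eps\rceil$. Computing potentials $\beta$ of error at most $\eps/16$ for a tensor with entries in $\{1,2^{-b}\}$ takes $\Omega(Q(\eps))$ quantum queries.
\end{corollary}
\begin{proof}
For (i), take $A=1-C$. If $\MOT(C)\ge\eps$, then~\eqref{e:round} shows that every scaling has error at least $\eps/2$. If $\MOT(C)=0$, take the exact scaling of the positive tensor $\ee^{-C/\eta}$. By~\eqref{e:gibbs}, its mass outside the support of $A$ tends to zero with $\eta$. Deleting this mass and normalizing gives scalings of $A$ whose error tends to zero.

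For (ii), take $A=2^{-bC}$. By \eqref{e:round} and~\eqref{e:gibbs}, the scaling $X$ has cost at most $\eps/4$ or at least $7\eps/8$ in the two cases of $\Gap(\eps)$. The number $(1+\langle C,X\rangle)/2$ is the ratio of the sums of $\exp(\sum_k\beta_{k,i_k})$ with the positive weights $A_{\idx}(1+C_{\idx})/2$ and $A_{\idx}$. The logarithm of each sum can be estimated within $\eps/100$ using $O(\sqrt N/\eps)$ queries~\cite[Lemma 4.2]{ASA26}. This solves $\Gap(\eps)$ after constantly many repetitions, and $\sqrt N/\eps=o(Q(\eps))$.
\end{proof}

At the accuracy of Theorem~\ref{t:polylog}, part (ii) shows that the quantum tensor Sinkhorn algorithm~\cite[Theorem 4.9]{ASA26} is optimal up to logarithmic factors for $3\le m\le\polylog(n)$.

\begin{corollary}[Barycenters]\label{c:bary}
Consider three known distributions $\mu_1,\mu_2,\mu_3$ on a metric space with $O(n)$ points and nonzero distances in $\{1,2\}$. Estimating $\min_\xi\sum_k\mathcal W_1(\xi,\mu_k)$ within $c_0/(3\log^{11}n)$ takes $\widetilde\Omega(n^2)$ randomized and $\widetilde\Omega(n^{3/2})$ quantum distance queries. Here $\mathcal W_1$ is the earth mover's distance, and $\xi$ ranges over distributions on the space.
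\end{corollary}
\begin{proof}
Run the proof of Theorem~\ref{t:polylog} with $m=3$ and with addresses in mode $1$ only, so that $\rho=O(L/n)$. The zero set of $C^H$ is a union of $O(n)$ product sets: one for each edge of $H_\emptyset$, one for each pin, and two for $U_1$ and $U_2$. Let the space consist of the $3n$ indices and one center for each product set. A center is at distance $1$ from the indices in its three factors, and all other distinct points are at distance $2$. This is a metric, and it is cell-local.

Let $\mu_k$ be uniform on the indices of mode $k$. By gluing couplings, the barycenter objective equals the MOT value for the cost $\min_x\sum_k\mathrm{dist}(x,i_k)$. This cost is $3$ where $C^H$ vanishes and at least $4$ elsewhere. The objective is thus $3$ if $\MOT(C^H)=0$, and at least $3+\MOT(C^H)$ in general. Lemmas~\ref{l:degree} and~\ref{l:indist} give the bounds $K/(5000\rho)$ and $K/(5000\sqrt\rho)$ as before.
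\end{proof}

\section{Comparison with existing lower bounds}\label{s:compare}
The value bound of~\cite[Theorem 7.4]{ASA26} hides one block of about $\eps n$ cheap entries, so finding any one of them settles the instance. Lower bounds for the value of general linear programs~\cite{vAGGW20} use exact counting and require the value to about one part in the dimension. The lower bound for matrix scaling~\cite{vAGL21}, like the coupling bound in~\cite{ASA26}, extracts $\Omega(n)$ pieces of information from the output. Our bounds use a one-bit output and a gap of constant or inverse-polylogarithmic size. Their constants do not depend on $m$, a point also raised in~\cite{ASA26}.

The closest classical result is the $n^{2-\delta}$ bound of Azarmehr et al.~\cite{ABRR25} for two marginals. Padding their instances may well give the classical half of Theorem~\ref{t:constant} for fixed $m$. We therefore regard its quantum half, and both halves of Theorem~\ref{t:polylog}, as the main new content. Hiding a useful edge among many decoys goes back to Parnas and Ron~\cite{PR07}, and Behnezhad et al.~\cite{BRR23,BRR24} iterate it over layers. With two marginals the decoy graph has cycles that leak the hidden labels, and controlling them is a central difficulty in that work. A third marginal lets us use three-variable parities, which expand.

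Several other ingredients are borrowed. Expansion hides parities in the testing lower bound of Bogdanov et al.~\cite{BOT02}, and lets variables be reused in Razborov's hardness condensation~\cite{Raz16}. Section~\ref{s:polylog} uses Shamir's secret sharing~\cite{Sha79}, the link between local indistinguishability and polynomial degree~\cite{BIVW16}, and a fractional form of the classical cycle gadget for three-dimensional matching~\cite{GJ79}. Evaluating a circuit by a positive linear program, as in Lemma~\ref{l:gap}, is in the spirit of Trevisan and Xhafa~\cite{TX98}. Lemma~\ref{l:degree} is a polynomial form of the principle that $T$ quantum queries find about $T\sqrt\rho$ marked cells~\cite{HM23}. Taylor truncation of acceptance probabilities also appears in~\cite{KMSS26}. We are not aware of an earlier use of chained exponents as in Lemmas~\ref{l:chain} and~\ref{l:trunc}.

\section{Discussion and limitations}\label{s:limits}
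For three or more marginals, the MOT value has the same query complexity as a sparse coupling, up to logarithmic factors, in the range of Corollary~\ref{c:tight}. For fixed $m$ and constant accuracy $\eps$, its exponents tend to $m$ classically and $(m+1)/2$ quantumly as $\eps\to0$. We do not determine the exponents at a given constant $\eps$. We have not optimized the constants or the powers of $\log n$, and the accuracies in our theorems are far below those used in practice.

Both constructions need a third marginal. They do not settle the quantum complexity of estimating the earth mover's distance, which is the case $m=2$. Apart from Corollary~\ref{c:bary}, the bounds concern arbitrary cost tensors, and they do not exclude faster value estimation for structured costs.

\end{document}
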